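\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Tight Bounds for the Sparse Johnson-Lindenstrauss Transform on Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse Johnson-Lindenstrauss transform maps $n$ points of $\R^d$ to $m=O(\eps^{-2}\ln n)$ dimensions with distortion $1\pm\eps$, using a random matrix with $s$ non-zeros in each column. Kane and Nelson (JACM'14) proved that $s=O(\eps^{-1}\ln n)$ is enough. For $d\ll n$, H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn (ICML'24) lowered this to $O(\eps^{-1}(\ln n/\ln(1/\eps)+\ln^{2/3}n\ln^{1/3}d))$.

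We improve the bound to
\[
s=O\big(\eps^{-1}(\ln n/\ln(1/\eps)+\sqrt{\ln n\ln d})\big),
\]
and prove that no analysis of the transform can do better. More generally, we determine the sparsity that the transform needs, up to absolute constants, as a function of $n$, $d$, $\eps$, the target dimension and the failure probability. We also show that the first term is necessary for arbitrary matrices as soon as $d\ge 2m$. Our bound is therefore optimal among all matrices when $\ln n\ge\ln d\cdot\ln^2(1/\eps)$, where previously $\ln n\ge\ln d\cdot\ln^3(1/\eps)$ was required.
\end{abstract}

\section{Introduction}
Many algorithms for high-dimensional data begin by mapping the data to fewer dimensions. A matrix $A\in\R^{m\times d}$ is called an \emph{$\eps$-JL matrix} for a set $X\subset\R^d$ if
\[
\|Ax-Ay\|^2\in(1\pm\eps)\|x-y\|^2\qquad\text{for all }x,y\in X,
\]
where $\|\cdot\|$ is the Euclidean norm. By the lemma of Johnson and Lindenstrauss~\cite{JL84}, every set of $n$ points has such a matrix with $m=O(\eps^{-2}\ln n)$ rows. This dimension is optimal for a wide range of parameters~\cite{LN17}; see Jain~\cite{Jain26} for the remaining range.

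If no column of $A$ has more than $s$ non-zeros, then computing $Ax$ costs $O(s)$ operations for each non-zero of $x$. Kane and Nelson~\cite{KN14} gave two random constructions with optimal $m$ and $s=O(\eps^{-1}\ln n)$. Extra rows buy sparser columns: a trade-off due to Cohen~\cite{Coh16} gives $s=O(\eps^{-1}\ln n/\ln(\eps^2m/\ln n))$. Further analyses appear in~\cite{CJN18,Jag19,Sko24}. These results treat a finite set by a union bound over its difference vectors, and so the input dimension $d$ plays no part in them. In the other direction, Nelson and Nguyen~\cite{NN13} proved that for $d=n$ and optimal $m$, some point sets force $s=\Omega(\eps^{-1}\ln n/\ln(1/\eps))$.

\paragraph{The Role of the Input Dimension.}
H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn~\cite{HKLNS} discovered that the union bound is wasteful when $d\ll n$. Their main theorem says that a Kane-Nelson matrix with $m=O(\eps^{-2}\ln n)$ and
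\begin{equation}\label{eq:old}
s=O\left(\frac1\eps\left(\frac{\ln n}{\ln(1/\eps)}+\ln^{2/3}n\,\ln^{1/3}d\right)\right)
\end{equation}
is an $\eps$-JL matrix for any fixed set of $n$ points with probability $1-O(1/d)$. They also proved that the first term is necessary for all matrices, provided $m\le(\eps d/\ln n)^{1-o(1)}$. They gave no lower bound matching the second term.

A third result of~\cite{HKLNS}, on subspace embeddings, has been superseded by Heidary's recent preprint~\cite{Hei26} on the Nelson-Nguyen conjecture. For a single vector that work gives the Kane-Nelson bound, so it does not improve~\eqref{eq:old}. As far as we know, \eqref{eq:old} is still the best published bound for finite sets. In this paper we find the correct second term.

\subsection{Main Results}
We begin with the optimal target dimension.

\begin{theorem}\label{th:main}
Let $0<\eps\le1/10$ and $2\le d\le n$. There are $m=O(\eps^{-2}\ln n)$ and
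\[
s=O\left(\frac1\eps\left(\frac{\ln n}{\ln(1/\eps)}+\sqrt{\ln n\,\ln d}\right)\right)
\]
such that for every set $X\subset\R^d$ of $n$ points, a Kane-Nelson matrix with these parameters is an $\eps$-JL matrix for $X$ with probability at least $1-e^{-\sqrt{\ln n\ln d}}\ge1-1/d$.
\end{theorem}

The second term is smaller than that of~\eqref{eq:old} by a factor $(\ln n/\ln d)^{1/6}$. The whole bound is asymptotically smaller whenever $1\ll\ln n/\ln d\ll\ln^3(1/\eps)$.

Theorem~\ref{th:main} is one case of a tight trade-off. The trade-off holds for the following standard class of distributions (cf.~\cite{CJN18,Jag19}).

\begin{definition}\label{def:sjl}
A random matrix $A\in\R^{m\times d}$ has a \emph{sparse JL distribution} with sparsity $s$ if $A_{\rho j}=\eta_{\rho j}\sigma_{\rho j}/\sqrt s$, where
\begin{itemize}
\item the $\sigma_{\rho j}$ are independent uniform signs, independent of $\eta\in\{0,1\}^{m\times d}$;
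\item the columns of $\eta$ are i.i.d., and each contains exactly $s$ ones;
\item $\E\prod_{\rho\in R}\eta_{\rho j}\le(s/m)^{|R|}$ for all $R\subseteq[m]$ and $j\in[d]$.
\end{itemize}
\end{definition}

Both Kane-Nelson constructions belong to this class. In one, the support of a column is a uniform $s$-subset of $[m]$. In the other, it contains one uniform row from each of $s$ blocks of $m/s$ rows.

\begin{theorem}\label{th:tight}
There are constants $C,c>0$ with the following property. Let $0<\eps\le1/10$, $2\le d\le n$, $1/n\le\delta\le1/2$ and $m\ge C\eps^{-2}\ln n$. Put
\[
s_*=\frac1\eps\left(\frac{\ln n}{\ln(m/\ln n)}+\frac{\sqrt{\ln n\,\ln d}}{\ln(\eps^2m/\ln n)}+\frac{\ln(1/\delta)}{\ln(\eps^2m/\ln(1/\delta))}\right),
\]
and let $A\in\R^{m\times d}$ have any sparse JL distribution with sparsity $s$.
\begin{enumerate}
\item[(a)] If $Cs_*\le s\le m/3$, then for every set $X\subset\R^d$ of at most $n$ points, $A$ is an $\eps$-JL matrix for $X$ with probability at least $1-\delta$.
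\item[(b)] If $s\le cs_*$ and $2m\le d<n$, then for some set $X\subset\R^d$ of at most $n$ points, this probability is less than $1-\delta$.
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem~\ref{th:main} cannot be improved for any sparse JL distribution when $2m\le d<n$, even if we ask only for success probability $1/2$. At $d=n$, part (a) recovers Cohen's trade-off. For smaller $d$ it gives more. For example, sparsity $O(\eps^{-1}\ln n/\ln(1/\eps))$ is attained with
\[
m=O\big(\eps^{-2-\sqrt{\ln d/\ln n}}\,\ln n\big).
\]
When $d=n^{o(1)}$, the exponent of $1/\eps$ here is $2+o(1)$, while Cohen's trade-off needs $2+\Omega(1)$.

Our last result concerns arbitrary matrices, which may depend on the point set. It relaxes the condition $m\le(\eps d/\ln n)^{1-o(1)}$ in the lower bound of~\cite{HKLNS} to $m\le d/2$.

\begin{theorem}\label{th:lower}
There is a constant $c_1>0$ with the following property. Let $0<\eps\le1/10$, $m\ge3\ln n$ and $2m\le d<n$. There is a set $X\subset\R^d$ of at most $n$ points such that every $\eps$-JL matrix for $X$ with $m$ rows has a column with at least $c_1\eps^{-1}\ln n/\ln(m/\ln n)$ non-zeros.
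\end{theorem}

Thus for $d\ge2m$, Theorem~\ref{th:main} is optimal among all matrices when $\ln n\ge\ln d\cdot\ln^2(1/\eps)$. The corresponding conclusion in~\cite{HKLNS} requires $\ln n\ge\ln d\cdot\ln^3(1/\eps)$. For smaller $n$ we prove optimality only among sparse JL distributions. At the end of Section~\ref{sec:lower} we explain why any sparser matrix would have to contain a code beating the Gilbert-Varshamov bound.

\section{Technical Overview}
We sketch the arguments for $m=\Theta(\eps^{-2}\ln n)$. Throughout the paper, $a_1,\dots,a_d$ denote the columns of $A$.

\paragraph{Heavy and Light Pairs.}
The analysis in~\cite{HKLNS} cuts a unit vector $x$ into its $h$ largest entries and the rest. Handling all possible heads costs $\eps s\gtrsim h\ln d$, and the cross terms cost $\eps s\gtrsim\ln n/\sqrt h$. Balancing the two gives~\eqref{eq:old}.

We keep their insight that the large part of a vector has few possible descriptions. However, we apply it to \emph{pairs} of coordinates. Since the columns have unit length,
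\begin{equation}\label{eq:error}
\|Ax\|^2-1=\sum_{i\ne j}x_ix_j\dotp{a_i}{a_j}.
\end{equation}
Call a pair heavy if $|x_ix_j|>\tau$, and light otherwise. This way of splitting a quadratic form is borrowed from the Kahn-Szemer\'edi argument for eigenvalues of random graphs~\cite{FKS89}.

The sum of $|x_ix_j|$ over heavy pairs is at most $1/\tau$. With high probability, all inner products between distinct columns are $O(\sqrt{\ln d/m}+\ln d/s)$. So for $\tau=\sqrt{\ln d/\ln n}$, the heavy pairs contribute $O(\eps)$ for every $x$ at once, provided $\eps s\gtrsim\sqrt{\ln n\ln d}$. For the light pairs we prove a tail bound that survives a union bound over $n^2$ vectors when $\eps s\gtrsim\tau\ln n+\ln n/\ln(1/\eps)$. This gives the sparsity in Theorem~\ref{th:main}. To obtain the right dependence on $\delta$, we divide the heavy pairs further into dyadic levels.

The tail bound is the main technical step. It is a sparse Hanson-Wright inequality of Bennett type (see~\cite{HWZ24} for general inequalities of this kind), tailored to matrices that are dominated entrywise by a rank-one matrix. As in~\cite{KN14,CJN18}, we first compare with a matrix of independent entries. After decoupling, the domination lets us apply Jensen's inequality with weights $x_j^2$, which leaves a question about a single linear form.

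\paragraph{Matching Lower Bounds.}
For the second term we use the hard instance of~\cite{HKLNS}, which contains the normalized sums of $k\approx\ln n/\ln d$ standard basis vectors. They compare such sums with one another, whereas we compare a sum with a single basis vector. It follows that no column may have inner product above $2\eps/\sqrt k$ with $k$ other columns. A second moment argument shows that such a column is likely to exist when $\eps s\ll\sqrt{\ln n\ln d}$.

For Theorem~\ref{th:lower} we apply $A$ to its own rows, in the spirit of Chandar's bound for restricted isometries~\cite{Cha10}. A sparse row must have squared norm close to $1$ or less. But with $2m$ columns, the average squared norm of a row is close to $2$.

\section{Sparsity Upper Bound}\label{sec:upper}
This section proves Theorem~\ref{th:tight}(a) and deduces Theorem~\ref{th:main}. Let $A$ have a sparse JL distribution with $s\le m/3$.

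\begin{notation}
For the rest of the paper we write
\[
L=\ln n,\quad D=\ln d,\quad\Delta=\ln(1/\delta),\quad S=\eps s,\quad N=\eps^2m,\quad p=s/m,\quad\ell=\ln(1/p).
\]
For $M\in\R^{d\times d}$ we write $Q(M)=\sum_{i,j}M_{ij}\dotp{a_i}{a_j}$.
\end{notation}

Note that $s^2/m=S^2/N$. In this section $\ell>1$, and both $D$ and $\Delta$ lie in $[\ln2,L]$.

\begin{definition}
Let $0<\tau\le1$. A matrix $M\in\R^{d\times d}$ is \emph{$\tau$-admissible} if its diagonal is zero and there is a unit vector $x$ with $|M_{ij}|\le\min\{|x_ix_j|,\tau\}$ for all $i,j$.
\end{definition}

The key estimate concerns one row with independent entries. Its proof is postponed to the end of the section.

\begin{lemma}\label{lem:row}
Let $\xi\in\{0,\pm1\}^d$ have independent entries with $\Pr[\xi_i=1]=\Pr[\xi_i=-1]=p/2$. If $M$ is $\tau$-admissible and $0<\lambda\le\ell/100$, then
\[
\E\exp(\lambda\,\xi^\top M\xi)\le1+C_1p^2\lambda^2e^{4\lambda\tau},\qquad\text{where }C_1=6000.
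\]
\end{lemma}

\begin{claim}\label{c:tail}
Let $M$ be $\tau$-admissible, and suppose that $u,w>0$ satisfy
\begin{equation}\label{eq:cond}
\frac uw\le\frac{S\ell}{200}\qquad\text{and}\qquad\frac{4C_1u}{w^2}\exp\left(\frac{8u\tau}{wS}\right)\le N.
\end{equation}
Then $\Pr[|Q(M)|>w\eps]\le2e^{-u}$.
\end{claim}

\begin{proof}
With $\zeta_{\rho j}=\eta_{\rho j}\sigma_{\rho j}$ we have $sQ(M)=\sum_\rho\sum_{i,j}M_{ij}\zeta_{\rho i}\zeta_{\rho j}$. Consider a monomial in $v$ distinct variables $\zeta_{\rho j}$. Its expectation is $0$ if some exponent is odd, and lies in $[0,p^v]$ otherwise. If the rows of $\zeta$ are replaced by independent copies of $\xi$, these expectations become exactly $0$ and $p^v$.

Let $|M|$ be the entrywise absolute value of $M$, which is also $\tau$-admissible. Expanding the exponential and comparing term by term, we get from Lemma~\ref{lem:row} that for $0<\lambda\le\ell/100$,
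\[
\E e^{\pm\lambda sQ(M)}\le\left(\E e^{\lambda\,\xi^\top|M|\xi}\right)^m\le\exp\left(C_1\frac{S^2}N\lambda^2e^{4\lambda\tau}\right).
\]
The first condition in~\eqref{eq:cond} allows us to take $\lambda=2u/(wS)$. The second makes the right-hand side at most $e^u$. Since $\lambda sw\eps=2u$, Markov's inequality finishes the proof.
\end{proof}

We now fix the parameters. Let $K=48000\,C_1$ and $C\ge K^2$. The hypotheses of Theorem~\ref{th:tight}(a) give $N\ge K^2L$ and $s\ge Ks_*$. Define
\[
\tau_*=\max\{\sqrt{D/L},\,(\Delta/L)^2\},\qquad T=\lfloor\log_2(1/\tau_*)\rfloor\ge0,\qquad L_t=4^{t-T}L,\qquad\Delta_t=2^{t/2}\Delta.
\]
Then $\tau_*\le2^{-T}<2\tau_*$. Hence $L_t\ge4^tD$ and $\Delta_t\le L$ for $0\le t\le T$. We will use the elementary inequality
\begin{equation}\label{eq:log}
\ln(ya)\le y\ln a\qquad(y\ge1,\ a\ge e).
\end{equation}

\begin{claim}\label{c:param}
$S\ell\ge KL/2$ and $S\ge KL\tau_*/\ln(N/L)$.
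\end{claim}

\begin{proof}
Let $s_0=KL/(\eps\ln(m/L))$, so that $s_0\le s$. Since $N\ge K^2L$, we have $m/s_0\ge\eps m/(KL)\ge\sqrt{m/L}$. The function $z\ln(m/z)$ increases on $(0,m/e]$, so $S\ell\ge\eps s_0\ln(m/s_0)\ge KL/2$.

If $\tau_*=\sqrt{D/L}$, the second inequality comes from the second term of $s_*$. Otherwise it comes from the third term, because $\ln(N/\Delta)\le(L/\Delta)\ln(N/L)$ by~\eqref{eq:log}.
\end{proof}

Next we split the pairs into levels. Let $X'$ be the set of at most $n^2$ normalized differences of distinct points of $X$. For $x\in X'$, let $M^x$ have entry $x_ix_j$ where $i\ne j$ and $|x_ix_j|\le2^{-T}$, and entry $0$ elsewhere. Put $\M_T=\{M^x:x\in X'\}$. For $0\le t<T$, let $\M_t$ be the set of all $2^{-t}$-admissible matrices with entries in $\{0,\pm2^{-t-1}\}$. These families do not depend on $A$, and for each $t\le T$ the members of $\M_t$ are $2^{-t}$-admissible.

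\begin{claim}\label{c:levels}
We have $|\M_t|\le e^{12L_t}$ for $0\le t\le T$. Moreover, every $x\in X'$ satisfies
\[
\big|\|Ax\|^2-1\big|\le2\sum_{t=0}^T\max_{M\in\M_t}|Q(M)|.
\]
\end{claim}

\begin{proof}
Clearly $|\M_T|\le e^{2L}$. An admissible matrix has Frobenius norm at most $1$. So for $t<T$, a member of $\M_t$ has at most $4^{t+1}$ non-zeros. Listing their positions and signs gives
\[
|\M_t|\le(2d(d-1)+1)^{4^{t+1}}\le e^{12\cdot4^tD}\le e^{12L_t}.
\]

In~\eqref{eq:error}, the pairs with $|x_ix_j|\le2^{-T}$ contribute exactly $Q(M^x)$. Every other pair belongs to one of the sets $P_t=\{(i,j):i\ne j,\ 2^{-t-1}<|x_ix_j|\le2^{-t}\}$ with $0\le t<T$. The contribution of $P_t$ has absolute value at most $2^{-t}\sum_{(i,j)\in P_t}|\dotp{a_i}{a_j}|$. This equals $2Q(M)$, where $M$ has entries $2^{-t-1}\operatorname{sign}\dotp{a_i}{a_j}$ on $P_t$ and $0$ elsewhere. The vector $x$ witnesses that $M\in\M_t$.
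\end{proof}

\begin{claim}\label{c:onelevel}
Let $0\le t\le T$ and $w_t=(2^{t-T}+2^{-t/4})/20$. Every $M\in\M_t$ satisfies
\[
\Pr[|Q(M)|>w_t\eps]\le2\delta e^{-15L_t}.
\]
\end{claim}

\begin{proof}
We apply Claim~\ref{c:tail} twice with $\tau=2^{-t}$. Both times $u/w\le600L$, so the first condition in~\eqref{eq:cond} holds by Claim~\ref{c:param}. It remains to check the second.

First take $u=30L_t$ and $w=2^{t-T}/20$. Then $u/w^2=12000L$ and $u\tau/w=600\cdot2^{-T}L\le1200L\tau_*$. By Claim~\ref{c:param},
\[
\frac{4C_1u}{w^2}\exp\left(\frac{8u\tau}{wS}\right)\le KL\,(N/L)^{9600/K}\le K\sqrt{LN}\le N.
\]

Next take $u=2\Delta$ and $w=2^{-t/4}/20$. Then $u/w^2=800\Delta_t$ and $u\tau/w=40\cdot2^{-3t/4}\Delta$. The third term of $s_*$ and~\eqref{eq:log} give $K\Delta/S\le\ln(N/\Delta)\le2^{t/2}\ln(N/\Delta_t)$. Therefore
\[
\frac{4C_1u}{w^2}\exp\left(\frac{8u\tau}{wS}\right)\le K\Delta_t\,(N/\Delta_t)^{320/K}\le K\sqrt{\Delta_tN}\le N.
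\]

Both values of $w$ are below $w_t$. So the probability in question is at most $2e^{-\max\{30L_t,2\Delta\}}\le2e^{-15L_t-\Delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight}(a)]
By Claims~\ref{c:levels} and~\ref{c:onelevel}, the probability that $|Q(M)|>w_t\eps$ for some $t$ and some $M\in\M_t$ is at most
\[
2\delta\sum_{t=0}^Te^{-3L_t}\le2\delta\sum_{t\ge0}8^{-4^t}\le\delta.
\]
Outside this event, Claim~\ref{c:levels} gives $|\|Ax\|^2-1|\le2\eps\sum_tw_t\le2\eps(2+7)/20<\eps$ for all $x\in X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\Delta=\sqrt{LD}$ and $s=\lceil C\eps^{-1}(L/\ln(1/\eps)+2\sqrt{LD})\rceil$. Let $m$ be the least multiple of $s$ that is at least $\max\{3s,C\eps^{-2}L\}$. Then $m=O(\eps^{-2}L)$ and $Cs_*\le s\le m/3$, so Theorem~\ref{th:tight}(a) applies.
\end{proof}

It remains to prove Lemma~\ref{lem:row}. We use the decoupling inequality~\cite[Theorem 6.1.1]{Ver18}. It states that if $M$ has zero diagonal, $\xi$ has independent mean-zero entries and $\xi'$ is an independent copy of $\xi$, then $\E f(\xi^\top M\xi)\le\E f(4\xi^\top M\xi')$ for every convex $f:\R\to\R$.

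\begin{proof}[Proof of Lemma~\ref{lem:row}]
Let $\varphi(z)=\ln\E e^{z\xi_1}=\ln(1+p(\cosh z-1))$. For all real $z$,
\begin{equation}\label{eq:phi}
0\le\varphi(z)\le\tfrac p2z^2\cosh z\qquad\text{and}\qquad\varphi(z)\le2z^2/\ell.
\end{equation}
The first bound follows from $\cosh z-1\le\frac12z^2\cosh z$. The second is a crude form of an inequality of Kearns and Saul~\cite{KS98}. For $|z|\ge\ell/2$ it follows from $\varphi(z)\le|z|$. For $|z|\le\ell/2$ the first bound gives $\varphi(z)\le\frac12z^2e^{-\ell/2}\le z^2/\ell$.

\emph{Reduction to one linear form.} Let $x$ witness that $M$ is admissible. Rows and columns of $M$ with $x_j=0$ vanish, so we discard those indices. Put $Y_j=\sum_i(M_{ij}/x_j)\xi_i$. We decouple, integrate over $\xi'$, and apply Jensen's inequality with weights $x_j^2$:
\[
\E e^{\lambda\xi^\top M\xi}\le\E\exp\Big(\sum_j\varphi(4\lambda x_jY_j)\Big)\le\sum_jx_j^2\,\E\exp\left(\frac{\varphi(4\lambda x_jY_j)}{x_j^2}\right).
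\]
Fix $j$. Write $Y=Y_j=\sum_ib_i\xi_i$, $\theta=4\lambda|x_j|$ and $F=\varphi(\theta Y)/x_j^2$. It suffices to prove the claimed bound for $\E e^F$. Admissibility gives $\|b\|\le1$ and $|\theta b_i|\le4\lambda\tau$ for all $i$. From~\eqref{eq:phi},
\begin{equation}\label{eq:F}
0\le F\le8p\lambda^2Y^2\cosh(\theta Y)\qquad\text{and}\qquad F\le32\lambda^2Y^2/\ell\le\ell Y^2/32.
\end{equation}
We have $e^F\le1+2F+e^F\mathbf 1_{F>1}$, and we estimate the last two terms in turn.

\emph{The mean of $F$.} Let $\psi(z)=\E e^{zY}=\prod_i(1+p(\cosh(zb_i)-1))$. As $Y$ is symmetric, $\E[Y^2\cosh(\theta Y)]=\psi''(\theta)$. At $z=\theta$, each factor of $\psi$ is at least $1$ and has non-negative first and second derivatives. With $\kappa=pe^{4\lambda\tau}$, the product rule thus gives
\[
\psi''(\theta)\le\psi(\theta)\bigg(\sum_ipb_i^2\cosh(\theta b_i)+\Big(\sum_ipb_i\sinh(\theta b_i)\Big)^2\bigg)\le e^{\kappa\theta^2/2}\,(\kappa+\kappa^2\theta^2).
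\]
The last step uses~\eqref{eq:phi} and $|\sinh z|\le|z|\cosh z$. Since $z^2\le e^z$ for $z\ge0$, we have $\kappa\theta^2\le pe^{8\lambda}\le1$. Hence $\psi''(\theta)\le4\kappa$, and
\[
\E F\le32p^2\lambda^2e^{4\lambda\tau}.
\]

\emph{The event $F>1$.} The first bound in~\eqref{eq:F} gives $F\le pe^{8\lambda|Y|}$. So $F>1$ forces $|Y|>\ell/(8\lambda)$. Put $y=\ell^2/(2048\lambda^2)$, and note that $y\ge4$. On the event $F>1$, the second bound in~\eqref{eq:F} gives
\[
e^F\le e^{\ell Y^2/32}\le e^{\ell Y^2/16}\,e^{-\ell y}.
\]
By~\eqref{eq:phi}, $\psi(z)\le e^{2z^2/\ell}$. If $g$ is a standard Gaussian, then
\[
\E e^{\ell Y^2/16}=\E\,\psi\big(g\sqrt{\ell/8}\big)\le\E e^{g^2/4}=\sqrt2.
\]
Also $e^{-\ell y}\le e^{-2\ell}e^{-\ell y/2}\le2p^2/(\ell y)\le4096p^2\lambda^2$. Thus $\E[e^F\mathbf 1_{F>1}]\le5800p^2\lambda^2$.

Adding the estimates gives $\E e^F\le1+(64+5800)p^2\lambda^2e^{4\lambda\tau}$.
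\end{proof}

\section{Sparsity Lower Bounds}\label{sec:lower}
We first prove Theorem~\ref{th:lower} and then use it in the proof of Theorem~\ref{th:tight}(b). Both proofs need two simple facts.

\begin{observation}\label{obs:ip}
If $A$ is an $\eps$-JL matrix for $\{0,x,y\}$, where $x$ and $y$ are orthonormal, then $|\dotp{Ax}{Ay}|\le2\eps$.
\end{observation}

Indeed, both $\|Ax\|^2+\|Ay\|^2$ and $\|Ax-Ay\|^2$ lie in $2\pm2\eps$.

\begin{observation}\label{obs:calc}
For $0<\gamma\le1$ let $\omega(\gamma)=\gamma(2+\ln(1/\gamma))$, which tends to $0$ with $\gamma$. If $U\ge eu>0$ and $0<z\le\gamma u/\ln(U/u)$, then $z\ln(eU/z)\le\omega(\gamma)u$.
\end{observation}

To see this, put $y=\ln(U/u)\ge1$. The function $z\ln(eU/z)$ increases on $(0,U]$. At $z=\gamma u/y$ it equals $(\gamma u/y)(1+\ln y+y+\ln(1/\gamma))$, and $1+\ln y\le y$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Our points use only the first $2m$ coordinates, so we may assume $d=2m$. Fix $\gamma$ with $\omega(\gamma)\le1/14$, and let $h=\max\{1,\lfloor\gamma L/\ln(m/L)\rfloor\}$. Note that $h\le m$.

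If $h=1$, take $X=\{0,e_1,\dots,e_d\}$. If $h\ge2$, let $X$ consist of $0$ and a $1/4$-net of the unit sphere of every coordinate subspace of dimension $2h$. Such a net can be chosen with at most $9^{2h}$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net~\cite[Sections 4.2 and 4.4]{Ver18}. By Observation~\ref{obs:calc}, the total number of net points is at most
\[
(9em/h)^{2h}\le\exp(7h\ln(em/h))\le\sqrt n.
\]
In both cases $|X|\le n$.

Let $A$ be an $\eps$-JL matrix for $X$ with at most $s$ non-zeros per column. Every principal $2h\times2h$ submatrix of $A^\top A-I$ has norm at most $3\eps$, and $\|a_j\|^2\ge1-2\eps$ for all $j$. For $h=1$ this follows from Observation~\ref{obs:ip}, and for $h\ge2$ from the net.

Let $v$ be a non-zero row of $A$, with $\|v\|_0$ non-zero entries. Write $v=v_1+\dots+v_b$, where $b=\lceil\|v\|_0/h\rceil$ and the $v_i$ have disjoint supports of size at most $h$. This is the usual way of comparing restricted isometry constants of different orders~\cite{NT09}. One coordinate of $Av$ equals $\|v\|^2$, and so
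\[
\|v\|^4\le\|Av\|^2\le\|v\|^2+3\eps\Big(\sum_i\|v_i\|\Big)^2\le(1+3\eps b)\|v\|^2.
\]
Hence every row satisfies $\|v\|^2\le1+3\eps+3\eps\|v\|_0/h$. Summing over the rows gives
\[
2m(1-2\eps)\le m(1+3\eps)+6\eps ms/h.
\]
Therefore $s\ge(1-7\eps)h/(6\eps)\ge h/(20\eps)$, and we may take $c_1=\gamma/40$.
\end{proof}

For Theorem~\ref{th:tight}(b) we need an anti-concentration bound, which we prove after the theorem.

\begin{lemma}\label{lem:anti}
Let $A$ have a sparse JL distribution, and let $r=s^2/m$. For every integer $t$ with $r\le t\le s$,
\[
\Pr[\dotp{a_1}{a_2}\ge t/s]\ge\left(\frac r{25t}\right)^{2t}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:tight}(b)]
If $S<c_1L/\ln(m/L)$, then $A$ always fails on the set from Theorem~\ref{th:lower}. We may therefore assume that
\begin{equation}\label{eq:Slow}
S\ge c_1L/\ln(m/L)\ge c_1L/D.
\end{equation}
Take $c<c_1/3$. Since $s\le cs_*$, at least one of the following holds:
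\[
\text{(i)}\quad S\le\frac{3c\Delta}{\ln(N/\Delta)},\qquad\qquad\text{(ii)}\quad S\le\frac{3c\sqrt{LD}}{\ln(N/L)}.
\]

For an integer $1\le k\le L/D$, put
\[
\pi_k=\Pr[\dotp{a_1}{a_2}>2\eps/\sqrt k],\qquad z=S\sqrt k,\qquad t=\lfloor2S/\sqrt k\rfloor+1.
\]
Suppose that $z\le N$. Then $t\ge S/\sqrt k\ge S^2/N=r$, and $t\le s$ because $2S<s$. By~\eqref{eq:Slow} we have $S/\sqrt k\ge c_1$. Hence $t\le(2+1/c_1)z/k$ and $t/r\le(2+1/c_1)N/z$. Lemma~\ref{lem:anti} now gives, for an absolute constant $C_2$,
\begin{equation}\label{eq:pi}
\ln(1/\pi_k)\le\frac{C_2}k\,z\ln(eN/z).
\end{equation}
Choose $c$ so small that $C_2\,\omega(3c)\le1/4$.

In case (i), take $k=1$. Then $z\le N$, and Observation~\ref{obs:calc} and~\eqref{eq:pi} give $\pi_1\ge e^{-\Delta/4}>\delta$. By Observation~\ref{obs:ip}, $A$ fails on $\{0,e_1,e_2\}$ with probability greater than $\delta$.

In case (ii), take $k=\lfloor L/D\rfloor\ge L/(2D)$. Then $z\le3cL/\ln(N/L)\le N$. Observation~\ref{obs:calc} and~\eqref{eq:pi} give $\pi_k\ge e^{-L/(4k)}\ge d^{-1/2}$. Comparing (ii) with~\eqref{eq:Slow} shows that $L/D\le\sqrt{LD}$, and so $k\le\ln^2d$. Let
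\[
X_k=\{0,e_1,\dots,e_d\}\cup\Big\{\frac1{\sqrt k}\sum_{j\in I}e_j\ :\ I\subseteq[d],\ |I|=k\Big\}.
\]
If $k=1$ then $|X_k|=d+1\le n$. Otherwise $|X_k|\le1+d+d^k/2\le d^k\le n$.

Call two columns with different indices \emph{neighbors} if their inner product exceeds $2\eps/\sqrt k$. If $a_i$ has $k$ neighbors, indexed by $I$, then $e_i$ and $k^{-1/2}\sum_{j\in I}e_j$ violate the conclusion of Observation~\ref{obs:ip}. In that case $A$ fails on $X_k$.

Call a vector \emph{popular} if its inner product with a fresh random column exceeds $2\eps/\sqrt k$ with probability at least $\pi_k/2$. By averaging, each column is popular with probability at least $\pi_k/2$. Put $\mu=\lfloor d/2\rfloor\pi_k/2\ge\sqrt d/5$. Since $d\ge2m\ge C$, taking $C$ large ensures that $\mu\ge\max\{2k,20\}$.

With probability at least $1-e^{-\mu}$, one of the first $\lfloor d/2\rfloor$ columns is popular. Condition on these columns and fix a popular one. Its number of neighbors among the remaining columns is binomial with mean at least $\mu$. By Chebyshev's inequality, this number is less than $k$ with probability at most $4/\mu$. So $A$ fails on $X_k$ with probability at least $1-e^{-\mu}-4/\mu>1/2\ge\delta$.
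\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $J=|\supp a_1\cap\supp a_2|$ and $W=\binom Jt$. The two supports are i.i.d.\ sets of size $s$. By the Cauchy-Schwarz inequality,
\[
\E W=\sum_{R\subseteq[m],\,|R|=t}\Pr[R\subseteq\supp a_1]^2\ge\binom st^2\Big/\binom mt\ge\left(\frac r{et}\right)^t.
\]
For the second moment we use $W\le2^J$. Conditioning on $a_1$, expanding the product below and using Definition~\ref{def:sjl}, we get
\[
\E W^2\le\E4^J=\E\prod_{\rho\in\supp a_1}(1+3\eta_{\rho2})\le(1+3p)^s\le e^{3r}\le e^{3t}.
\]
Thus $\Pr[J\ge t]=\Pr[W>0]\ge(\E W)^2/\E W^2\ge(r/t)^{2t}e^{-5t}$.

Given the supports, $s\dotp{a_1}{a_2}$ is a sum of $J$ independent uniform signs. Suppose $J\ge t$. With probability at least $2^{-t-1}\ge4^{-t}$, the first $t$ signs are positive and the others have a non-negative sum. The lemma follows because $4e^5<25^2$.
\end{proof}

\paragraph{Beyond Sparse JL Distributions.}
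We have not determined the optimal sparsity of arbitrary matrices when $m=\Theta(\eps^{-2}L)$, $2m\le d<n$ and $L<D\ln^2(1/\eps)$. The set $X_k$ with $k=\lfloor L/D\rfloor$ shows what an improvement on Theorem~\ref{th:main} would require in this range.

In any $\eps$-JL matrix for $X_k$, each column has inner product above $2\eps/\sqrt k$ in absolute value with at most $2k-2$ others. Greedy selection then finds at least $d/(2k)=d^{1-o(1)}$ columns whose pairwise inner products are all at most $2\eps/\sqrt k$ in absolute value. For normalized $s$-sparse sign vectors, the Gilbert-Varshamov volume bound for such a code is at most $1/\pi_k$, with $\pi_k$ computed for uniform supports. If $s=o(\eps^{-1}\sqrt{LD})$, then $1/\pi_k=d^{o(1)}$ by Theorem~\ref{th:lower} and~\eqref{eq:pi}. So a matrix this sparse must contain a sparse spherical code whose rate exceeds the Gilbert-Varshamov rate by an unbounded factor. Algebraic codes do beat that bound for some parameters, so this is a necessary condition and not an impossibility result.

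\begin{thebibliography}{HKLNS24}

\bibitem[Cha10]{Cha10} V.~Chandar. \emph{Sparse Graph Codes for Compression, Sensing, and Secrecy}. PhD thesis, MIT, 2010.

\bibitem[CJN18]{CJN18} M.~B. Cohen, T.~S. Jayram and J.~Nelson. Simple analyses of the sparse Johnson-Lindenstrauss transform. In \emph{SOSA}, 2018.

\bibitem[Coh16]{Coh16} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In \emph{SODA}, 2016.

\bibitem[FKS89]{FKS89} J.~Friedman, J.~Kahn and E.~Szemer\'edi. On the second eigenvalue in random regular graphs. In \emph{STOC}, 1989.

\bibitem[Hei26]{Hei26} D.~Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

\bibitem[HKLNS24]{HKLNS} M.~M. H{\o}gsgaard, L.~Kamma, K.~G. Larsen, J.~Nelson and C.~Schwiegelshohn. Sparse dimensionality reduction revisited. In \emph{ICML}, PMLR 235:18454--18469, 2024. arXiv:2302.06165.

\bibitem[HWZ24]{HWZ24} Y.~He, K.~Wang and Y.~Zhu. Sparse Hanson-Wright inequalities with applications. arXiv:2410.15652, 2024.

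\bibitem[Jag19]{Jag19} M.~Jagadeesan. Understanding sparse JL for feature hashing. In \emph{NeurIPS}, 2019.

\bibitem[Jai26]{Jain26} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem[JL84]{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem[KN14]{KN14} D.~M. Kane and J.~Nelson. Sparser Johnson-Lindenstrauss transforms. \emph{Journal of the ACM}, 61(1), 2014.

\bibitem[KS98]{KS98} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{UAI}, 1998.

\bibitem[LN17]{LN17} K.~G. Larsen and J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. In \emph{FOCS}, 2017.

\bibitem[NN13]{NN13} J.~Nelson and H.~L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In \emph{STOC}, 2013.

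\bibitem[NT09]{NT09} D.~Needell and J.~A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Applied and Computational Harmonic Analysis}, 26(3):301--321, 2009.

\bibitem[Sk\'o24]{Sko24} M.~Sk\'orski. Accurate analysis of sparse random projections. arXiv:2407.14518, 2024.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
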